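# The Optimal Failure Probability of Obviously Truthful, Strongly Budget Balanced Direct-Trade Auctions Is exp(−Θ(√k))

Claude

*Autonomous unpublished manuscript*

## Abstract

The ascending-prices auction of Gonen and Segal-Halevi (2020) for multi-sided markets is obviously truthful, individually rational and strongly budget balanced. It is also a direct-trade auction: money moves only among agents who trade. Its expected gain-from-trade approaches the optimum as the number $k$ of optimal deals grows. However, its closing lottery can destroy almost all of the gain with probability $1/k$.

We determine how far this risk can be reduced by a prior-free auction with the same four properties. Fix a single recipe for the deals and a constant $\varepsilon\in(0,1)$. We show that the smallest worst-case probability of missing a $1-\varepsilon$ fraction of the optimum is $\exp(-\Theta(\sqrt k))$. The upper bound comes from a new ascending auction with personal prices. The lower bound holds even for the probability of losing almost everything. In particular, no deterministic auction with the four properties guarantees a positive fraction of the optimum, however large $k$ is.

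## 1 Introduction

A market operator who does not know the traders' values cannot carry out every profitable deal while keeping participation voluntary, reports truthful and the budget free of deficit (Myerson and Satterthwaite 1983). McAfee (1992) showed that giving up one of the $k$ optimal deals suffices. His auction is deterministic, but the operator may end up holding nearly all of the gain-from-trade (GFT).

A *strongly budget balanced* (SBB) auction leaves the operator nothing. Segal-Halevi, Hassidim and Aumann (2016) gave such an auction for two-sided markets. Gonen and Segal-Halevi (2020) extended it to markets in which a deal requires agents from several categories. Their ascending-prices implementation is *obviously truthful* in the sense of Li (2017).

These auctions stop with a few agents too many and remove the excess by lottery. Their guarantees therefore hold in expectation, and a single run can be much worse. Consider $k$ sellers with values near $-1$, together with $k-1$ buyers with values near $2$ and one buyer with an enormous value. If the sellers' price moves first, one seller leaves, and then a random buyer is dismissed. With probability $1/k$ this is the buyer who accounts for almost all of the GFT.

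One could instead let the buyers compete for the remaining places. But competition raises money, and SBB requires returning that money at a stage when prices can no longer fall. We ask how much risk this conflict forces.

### 1.1 Our Contribution

Call an auction *admissible* if it is obviously truthful, ex-post individually rational, SBB and direct-trade. Consider any single recipe with $R\ge2$ agents per deal, and any $\varepsilon\in(0,1)$.

**A lower bound (Theorem 1).** In every market with enough agents for $k+1$ deals, every admissible auction has an input with at least $k$ optimal deals on which
$$\Pr[\mathrm{GFT}<\varepsilon\cdot \mathrm{OPT}]\ \ge\ \exp(-C\sqrt{Rk}).$$
Here $C$ is an absolute constant. Consequently, randomization cannot be eliminated from admissible auctions. We also observe that, with two or more categories, no admissible auction improves on the expected ratio $1-1/k$.

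**A matching auction (Theorem 2).** There is an admissible auction, which needs neither a prior nor the value of $k$, such that on every input with sufficiently large $k$,
$$\Pr[\mathrm{GFT}<(1-\varepsilon)\cdot \mathrm{OPT}]\ \le\ \exp(-c\sqrt k).$$
Here $c>0$ depends only on $R$ and $\varepsilon$. We have not optimized the constants.

### 1.2 Paper layout

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 describes and analyzes the new auction. Section 5 discusses earlier work, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Agents, trades and gains

The agents are partitioned into categories $N_g$, $g\in G$. A *procurement-set* (PS) contains exactly $r_g\ge1$ agents of each category $g$. The vector $(r_g)$ is the *recipe*, and $R:=\sum_g r_g\ge2$. A *trade* is a collection of disjoint PS, so the number of traders is always a multiple of $R$.

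Agent $i$ has a private value $v_i\in\mathbb R$ for trading, and his utility is quasi-linear. The GFT of a trade is the sum of the traders' values, and OPT is the maximum GFT. Sort each category by decreasing value and form PS greedily. The *optimal trade size* $k$ is the number of these PS with positive GFT.

### 2.2 Admissible auctions

A deterministic auction maps each value profile to a trade and payments. It is *individually rational* (IR) if no utility is negative, *direct-trade* if non-traders neither pay nor receive money, and *SBB* if the payments always sum to zero.

A *box* is a finite product set $D=\prod_iD_i$ of profiles. A *protocol* on $D$ is a finite tree whose nodes are boxes and whose root is $D$. At each internal node, the value set of one agent, the *mover*, is split into two or more parts, one for each child. The auction's outcome must be constant on each leaf.

An auction is *obviously truthful* if every box has a protocol with the following property.

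> If $v,v'$ lie in different children of a node with mover $i$, then an agent $i$ of value $v_i$ weakly prefers the outcome at $v$ to the outcome at $v'$.

Every mechanism that is obviously strategy-proof in Li's sense satisfies this condition, by the standard reduction to pruned games of perfect information (Li 2017; Ashlagi and Gonczarowski 2018). Working with finite boxes also covers continuous clocks that start at $-\infty$.

A deterministic auction with all four properties is *admissible*. A randomized admissible auction is a distribution over deterministic admissible auctions. The ascending auction of Gonen and Segal-Halevi is an example, since its lottery can be drawn in advance as a priority order.

We use three standard facts.

**(F1)** In an SBB auction, the GFT is the sum of the utilities.

**(F2)** An admissible deterministic auction is truthful. Hence, given the other values, all values at which agent $i$ trades pay the same price. If there are such values, he trades whenever his value exceeds that price, and never when it is lower.

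**(F3)** Suppose an auction learns about values only through price offers. An agent refuses an offer if and only if his value is at most the price, and he then leaves for good. Non-traders pay nothing. Each trader pays at most his value and at least every offer he accepted. Such an auction is obviously truthful: truthful acceptance yields at least $0$, untruthful acceptance yields at most $0$, and refusal yields $0$. On a box, a continuous clock is simulated by offers at the finitely many relevant prices, made to one agent at a time.

## 3 The Lower Bound

The argument uses a heavy-tailed distribution, under which raising prices cannot reduce the expected revenue. Just before the budget closes, we make one agent leave, so that the remaining agents do not fit the recipe.

With probability $\exp(-O(\sqrt k))$, nobody is worth more than about $\sqrt k$ typical values, so this departure opens a deficit of at most that size. With a further probability $\exp(-O(\sqrt k))$, nobody else leaves until the deficit has become a surplus. The auction can then dispose of the surplus only by sometimes excluding an agent however high his value is.

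### 3.1 A hard distribution

Fix $k\ge1$ and $\varepsilon\in(0,1)$. Choose $(k+1)r_g$ agents from each category, $n:=(k+1)R\ge4$ in total. Put
$$K:=\lceil 2n^{3/2}\rceil,\qquad M:=2nK,\qquad \beta:=\frac{e^{-3\sqrt n-3}}{12n^2K(M+K+1)}.$$
Choose an integer $L$ so large that
$$\sqrt L>3K,\qquad n^2/\sqrt L\le\beta/2,\qquad n(\sqrt L+1)<\varepsilon L. \tag{1}$$

Any other agents get the value $-2nL$. By (F1) and IR they never trade, so we ignore them. Each chosen agent has value $\alpha_i+y_i$, with an *offset* $\alpha_i\in[0,1)$ and an integer *level* $y_i\in[-M,L]$. These are drawn in four independent steps.

**Step 1: Offsets.** Draw each $\alpha_i$ independently and uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$, where $Q:=2n(L+M+1)^{n-1}$.

**Step 2: Levels.** Draw the levels independently from $\{n,\dots,L\}$, with $\Pr[y_i\ge t]=n/t$ for each $t$ in this set.

**Step 3: One overwrite.** With probability $1/2$, do nothing. Otherwise, replace the level of a uniformly random agent by a uniformly random integer in $[-M,K]$.

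**Step 4: The star.** Choose a uniformly random agent, the *star*, and set his level to $L$.

At most one of the $n$ values is non-positive. So the optimal trade size is $k$ or $k+1$, and $\mathrm{OPT}\ge L$.

### 3.2 Proof of the bound

For a deterministic auction, call a box *tie-free* if at none of its profiles does a trader pay exactly his value.

**Lemma 1.** *Fix a deterministic admissible auction and a tie-free box $D$ with more than one profile. There is an agent $i$ with $|D_i|\ge2$ such that either*

*(a) $i$ trades at no profile of $D$ in which $v_i=\min D_i$, or*

*(b) $i$ trades at every profile of $D$.*

*Proof.* If the protocol on $D$ is a single leaf, the outcome is constant and the claim is immediate. Otherwise let $i$ be the mover at the root, and put $\theta:=\min D_i$. Suppose (a) fails. Then at some profile $i$ has value $\theta$ and trades at a price $\pi<\theta$.

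Consider a value in a different part from $\theta$. Obvious truthfulness guarantees it at least the utility of trading at $\pi$, which is positive. So this value always trades, at a price of at most $\pi$. Comparing with these outcomes, every value in the part containing $\theta$ is also guaranteed positive utility. Hence (b) holds. ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $\varepsilon\in(0,1)$, and suppose $|N_g|\ge(k+1)r_g$ for all $g$. For every randomized admissible auction, there is a profile with optimal trade size $k$ or $k+1$ on which*
$$\Pr[\mathrm{GFT}<\varepsilon\cdot\mathrm{OPT}]\ge\exp(-C\sqrt{Rk}).$$

*Proof.* Fix a deterministic admissible auction. We first show that the star fails to trade with probability at least $\beta$.

**Removing ties.** Given the other agents' values, the price of agent $i$ does not depend on $\alpha_i$, by (F2). So at most one choice of $\alpha_i$ makes that price one of his possible values. A union bound over $i$ and the other agents' levels shows that, with probability at least $1/2$, the box of all level profiles is tie-free. Fix such offsets.

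**Inspecting a profile.** We uncover a level profile gradually. Each agent is *open*, *in* or *out*, and has a counter $\ell_i$. Initially all agents are open and $\ell_i=-M$. In the *current box*, an open agent may have any level in $[\ell_i,L]$, and the levels of the other agents are known.

Repeatedly apply Lemma 1 to the current box, choosing an agent $i$ and a case by a fixed rule.

- In case (a), *query* whether $y_i=\ell_i$. If so, mark $i$ out. Otherwise increase $\ell_i$ by one.
- In case (b), mark $i$ in and reveal his level, leaving $\ell_i$ unchanged.

The current box only shrinks. Together with (F2), this gives three properties at each of its profiles.

1. An out agent does not trade.
2. An in agent trades and pays at most $\ell_i+1$.
3. An agent who is not out and has $\ell_i>-M$ would not trade at level $\ell_i-1$. So if he trades, he pays at least $\ell_i-1$.

Let $S$ be the set of agents who are not out, and let $Y:=\sum_{i\in S}\ell_i$. By properties 1 and 2 and SBB,
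$$\text{if no agent is open, then } R \text{ divides } |S| \text{ and } Y\ge-n. \tag{2}$$

The inspection reaches a given state exactly when the profile lies in that state's box. Hence, under Step 2 and conditional on the state, the open agents' levels are independent, each conditioned only on $y_i\ge\ell_i$.

**Reaching a critical state.** Inspect the profile drawn in Step 2. Consider the first state in which $Y=-n-1$ and the next step is a query. Call it *critical* if all its counters are at most $K$.

Suppose all levels are at most $K$. Then the counters never exceed $K$, and the inspection continues until no agent is open. The sum $Y$ starts at $-nM$ and, by (2), ends at $-n$ or above. Since all levels are positive, it increases only through unit steps at queries. So a critical state is reached. This happens with probability at least
$$\left(1-\frac n{K+1}\right)^n\ge\left(1-\frac1{2\sqrt n}\right)^n\ge e^{-\sqrt n}.$$

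**Breaking the recipe.** Condition on a critical state, and let $j$ be the agent about to be queried. If $R$ does not divide $|S|$, require Step 3 to do nothing. Otherwise, require Step 3 to give $j$ the level $\ell_j$, and perform the query, which marks him out. The required choice has probability at least $1/(2n(M+K+1))$. It does not change the conditional distribution of the agents who remain open.

Now $R$ does not divide $|S|$, and $Y\ge-n-1-K$. All counters are at most $K$, so every $i\in S$ has
$$\ell_i\ge-n-1-nK>-M.$$

**Creating a surplus.** Continue inspecting the profile obtained after Step 3. By (2), some agent remains open as long as nobody else goes out. At a query with counter $\ell<L$, the agent stays open with probability $1$ if $\ell<n$, and with probability $\ell/(\ell+1)$ otherwise.

Hence nobody goes out in the next $K+2n+2$ queries with probability at least
$$\left(\frac n{n+1}\right)^{K+2n+2}\ge e^{-2\sqrt n-3}.$$
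During these queries all counters stay at most $2K+2n+2\le3K<L$. After them, $Y\ge n+1$. Condition on any such state.

**Somebody must be blocked.** Call an open agent *blocked* if, given the other levels, he would not trade even at level $L$. Fix an open agent $i$ and the other levels, and put $w:=\max(\ell_i,n)$.

Suppose $i$ is not blocked, and let $t\ge\ell_i$ be the lowest level at which he trades. His price is at least $t-1$. If $t\le w$, he trades with probability $1$. If $t>w$, he trades with probability $w/t$, and his expected payment is at least $(t-1)w/t\ge w-1$. In both cases his expected payment is at least $\ell_i-1$.

A blocked agent pays $0\ge\ell_i-1-3K$. An in agent pays at least $\ell_i-1$, by property 3. Summing and using SBB,
$$0\ \ge\ Y-n-3K\cdot\mathbb E[\text{number of blocked agents}].$$
So the expected number of blocked agents is at least $1/(3K)$, and Step 4 selects one of them with probability at least $1/(3Kn)$.

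**Gain-from-trade.** Multiplying the five probabilities above shows that the star fails to trade with probability at least $\beta$. By (1), the probability that some level in Step 2 exceeds $\sqrt L$ is at most $\beta/2$. So with probability at least $\beta/2$,
$$\mathrm{GFT}\le n(\sqrt L+1)<\varepsilon L\le\varepsilon\cdot\mathrm{OPT}.$$

The distribution has finite support and does not depend on the auction. Averaging over the coins of a randomized auction therefore gives a single profile with failure probability at least $\beta/2$. Finally, $\beta/2\ge e^{-3\sqrt n}n^{-O(1)}$ and $n\le2Rk$. ∎

Adding constants $c_g$ with $\sum_gr_gc_g=0$ to the values and prices in each category changes no GFT or utility. So the theorem also holds in a market with both buyers and sellers, where buyers must have positive values and sellers negative ones.

### 3.3 Determinism and expectation

**Corollary 1.** *In the markets of Theorem 1, an admissible auction that tosses at most $b$ fair coins has a profile with optimal trade size at least $k$ on which $\mathrm{GFT}<\varepsilon\cdot\mathrm{OPT}$ with probability at least $2^{-b}$. In particular, a deterministic admissible auction guarantees no positive fraction of OPT.*

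*Proof.* The probability in Theorem 1 is positive and is a multiple of $2^{-b}$. ∎

For recipes of ones, Gonen and Segal-Halevi prove the expected ratio $1-1/k$. A short argument shows that this is exactly optimal among admissible auctions.

**Proposition 1.** *Suppose $|G|\ge2$ and $|N_g|=kr_g$ for all $g$. No randomized admissible auction guarantees an expected ratio greater than $1-1/k$ on the profiles with optimal trade size $k$.*

*Proof.* Choose nonzero integers $d_g$ with $\sum_gr_gd_g=0$. For $j=1,\dots,J$, let profile $j$ give each agent of category $g$ the value $1+2kRj\,d_g$. Every PS has GFT $R$, so $\mathrm{OPT}=kR$. If everybody trades, then by (F1) and IR each agent pays within $[v_i-kR,v_i]$.

Suppose a deterministic admissible auction lets everybody trade at two of these profiles. Then every agent pays different prices at the two. At the node separating them, the mover strictly prefers the lower price whatever his value, contradicting obvious truthfulness. So the average ratio over the $J$ profiles is at most $1-1/k+1/(kJ)$. Average over the coins and let $J\to\infty$. ∎

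## 4 An Auction That Matches the Bound

The new auction has no closing lottery. Unless all trade is cancelled, an agent leaves only by refusing a price, so agents of very high value are safe. The difficulty is to reach a state in which both the recipe and the budget hold exactly.

### 4.1 Ascending-surcharges auction

Fix $\varepsilon\in(0,1)$ and put
$$\eta:=\frac\varepsilon2,\qquad\lambda:=\frac{\eta}{100R^2},\qquad\delta:=\frac\lambda{100},\qquad\gamma:=\frac{\delta}{30R}.$$
Ties are broken in a fixed order, and agents leave one at a time. Whenever an instruction cannot be carried out, the auction is *cancelled*: nobody trades and nobody pays.

**Step 1: Late agents.** Mark each agent *late* independently with probability $\lambda$. The others are *early*.

**Step 2: Base prices.** This step is a variant of the Gonen–Segal-Halevi clock. Start with $p_g=-\infty$, and let $A_g$ be the set of early agents in category $g$. Repeatedly choose a category $g$ maximizing $|A_g|/r_g$, and let
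$$q:=-\frac1{r_g}\sum_{h\ne g}r_hp_h\ \in\ \mathbb R\cup\{+\infty\}.$$
Raise $p_g$ towards $q$. If the lowest value in $A_g$ is at most $q$, stop $p_g$ at that value, remove that agent and repeat. Otherwise set $p_g=q$ and end the step. If all the sets become empty, cancel.

For the final sets, write
$$A:=\bigcup_gA_g,\qquad n:=|A|,\qquad m:=\left\lceil\max_g|A_g|/r_g\right\rceil,\qquad s:=\lfloor\gamma\sqrt m\rfloor.$$
These symbols stay fixed from now on. Cancel unless $1\le s\le\lfloor\delta m/4\rfloor$.

Every later price of an agent $i\in N_g$ is $p_g$ plus a personal *surcharge*. His *margin* is $z_i:=v_i-p_g$, and he accepts a surcharge if and only if it is below $z_i$. Initially the members of $A$ are *present*, with surcharge $0$.

**Step 3: Roles.** Give each member of $A$ an independent uniform label in $[0,1]$. He is a *scout* if the label is in $[0,\delta)$, a *payer* if it is in $[\delta,2\delta)$, and a *spare* if it is in $[2\delta,\eta)$. The other members of $A$ receive no further offers.

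**Step 4: Measuring the margins.** Raise a common surcharge on the scouts until $s$ of them remain. Let $u$ be its value when their number falls to $\lfloor\delta m/4\rfloor$, and let $x\ge u$ be its final value. Define a unit $a$ and a test surcharge $\tau$ as follows.

- *Heavy case*, $x\ge6Rsu$: put $a:=x/3$ and $\tau:=u$.
- *Light case*, $x<6Rsu$: put $a:=u/3$ and $\tau:=x$.

**Step 5: Opening a deficit.** Offer every payer the surcharge $a$. Then approach the late agents in a fixed order. Offer them the surcharge $-a/2$ until $B:=\lfloor\lambda n/2\rfloor$ have accepted, and call those who accept *subsidized*. Offer any remaining late agents the surcharge $0$. Late agents who accept become present.

Let $Z$ be minus the sum of the surcharges of the present agents. When these agents fit the recipe, their base prices sum to zero, so $Z$ is the budget deficit.

**Step 6: Closing.** Repeat the following round.

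First, *rebalance*. Let $d$ be the largest number of disjoint PS among the present agents. In each category $g$, offer $\tau$ to the spares not yet approached, in label order, until exactly $r_gd$ agents of that category are present.

Then act according to $Z$. A payer is *unused* if he accepted $a$ and has received no offer since.

- **Case 6a: $Z=0$.** Stop. All present agents trade at their current prices.
- **Case 6b: $Z>a$.** Offer the surcharge $0$ to a subsidized agent whose surcharge is still $-a/2$. Whatever he answers, $Z$ falls by $a/2$.
- **Case 6c: $0<Z\le a$.** Offer an unused payer the surcharge $a+Z$. If he accepts, the next round stops in Case 6a. If he refuses, $Z$ rises by $a$.
- **Case 6d: $Z<0$.** Offer an unused payer the surcharge $x$. If he refuses, $Z$ rises by $a$. If he accepts, $Z$ falls by $x-a$.

For example, take the recipe $(1,1)$ with $a=2$, $\tau=x=9$ and $Z=2$. A payer refuses $4$, so $Z=4$. During rebalancing, a very valuable spare accepts $9$ and the next spare refuses, so $Z=-5$. In each of the next three rounds a payer refuses $9$, and a spare on the other side then refuses too. Now $Z=1$, and a payer who accepts $3$ closes the budget. The valuable spare trades.

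### 4.2 Proof of correctness

**Lemma 2.** *Suppose the early agents have optimal trade size $k'\ge1$. Then the clock in Step 2 stops with $\sum_gr_gp_g=0$, with $m\ge k'$, and with*
$$r_g(m-1)\le|A_g|\le r_gm\quad\text{for all }g.$$
*Members of $A$ have $z_i\ge0$, and the other early agents have $z_i\le0$.*

*Proof.* Prices never fall, and their weighted sum never exceeds $0$. Remaining agents have $v_i\ge p_g$, and removed agents have $v_i\le p_g$. So no PS of removed agents has positive GFT, and the sets cannot all become empty.

Let $\mu$ be the final value of $\max_g|A_g|/r_g$, so that $m-1<\mu\le m$. This maximum never increases during the step, and the last chosen category attains it. Every other category $h$ has a finite price, so it has lost an agent. It attained the maximum just before its last loss. Hence $|A_h|\ge r_h\mu-1>r_h(m-1)-1$, which gives the size bounds.

The $(m+1)$-th greedy PS of early agents, if it exists, consists of removed agents. So $k'\le m$. ∎

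Below, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R$ and $\varepsilon$, and $k$ is sufficiently large in terms of these. We use the Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables and $0<t\le1$. If $\mathbb EX\le\mu$, then $\Pr[X\ge(1+t)\mu]\le e^{-t^2\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le(1-t)\mu]\le e^{-t^2\mu/2}$.

**Lemma 3.** *With probability $1-e^{-\Omega(k)}$ over Step 1, Lemma 2 applies, $m\ge\lfloor k/2\rfloor$, at least $\lambda n/2$ late agents have $z_i\ge0$, and at most $4\lambda n$ late agents have $z_i>0$.*

*Proof.* By the Chernoff bounds and a union bound, the following holds with the stated probability. For every $g$ and every $j$ with $k/4\le j\le|N_g|$, between $\lambda j/2$ and $2\lambda j$ of the top $j$ agents of $N_g$ are late.

Then at least half of the top $r_gk$ agents of each category are early. Any PS drawn from these top sets has at least the GFT of the $k$-th greedy PS, which is positive. So $m\ge k'\ge\lfloor k/2\rfloor$, and $|A_g|\ge m-1\ge k/4$.

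The top $|A_g|$ agents of $N_g$ have nonnegative margins, and at least $\lambda|A_g|/2$ of them are late. At most $|A_g|$ early agents of $N_g$ have positive margins. Hence at most $2|A_g|$ agents of $N_g$ do, and at most $4\lambda|A_g|$ of those are late. Sum over $g$. ∎

Fix an outcome of Step 1 satisfying Lemma 3. For large $k$, the condition on $s$ in Step 2 holds. Put
$$W:=\sum_i\max(z_i,0),$$
where the sum is over all agents. The base prices of each PS sum to zero, so $W\ge\mathrm{OPT}>0$. Rank $A$ by decreasing margin, and let $H$ consist of its top $\lfloor m/2\rfloor$ members.

**Lemma 4.** *With probability $1-e^{-\Omega(\sqrt m)}$ over the labels, Step 4 can be carried out and all of the following hold.*

1. *Every member of $A\setminus H$ has $z_i\le u$.*
2. *At least $\delta m/16$ payers have $z_i\ge u$.*
3. *At most $2s/\delta$ members of $A$ have $z_i>x$, and some payer has $z_i\ge x$.*
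4. *There are at most $2\delta n$ scouts and at most $2\delta n$ payers. Each category has at least $\eta m/8$ spares outside $H$.*
5. *In the label order of each $A_g$, no $s$ consecutive agents all belong to $H$.*
6. *The sum of $\min(z_i,W/s)$ over all scouts, payers and spares is at most $\varepsilon W$.*

*Proof.* Among the scouts, $u$ is the $(\lfloor\delta m/4\rfloor+1)$-th highest margin, and $x$ is the $(s+1)$-th highest.

With probability $1-e^{-\Omega(m)}$, the set $H$ contains more than $\delta m/4$ scouts, while the top $\lceil m/8\rceil$ members of $A$ include at most $\delta m/4$ scouts and at least $\delta m/16$ payers. This makes Step 4 possible and gives items 1 and 2.

With probability $1-e^{-\Omega(s)}$, the top $\lceil2s/\delta\rceil$ members include more than $s$ scouts, and the top $s$ members include a payer. This gives item 3.

Item 4 follows from the Chernoff bounds, since $|A_g\setminus H|\ge m/2-1$ and each agent is a spare with probability at least $\eta/2$.

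For item 5, any given $s$ positions in the order of $A_g$ are all occupied by members of $H$ with probability at most $(|H|/|A_g|)^s\le(2/3)^s$. A union bound gives failure probability at most $Rm(2/3)^s$.

In item 6, the agents contribute independent terms in $[0,W/s]$ with total mean at most $\eta W$. The sum exceeds $2\eta W=\varepsilon W$ with probability at most $e^{-\eta s/3}$. ∎

**Lemma 5.** *When the conclusions of Lemmas 3 and 4 hold, the auction stops in Case 6a.*

*Proof.* Each round that does not stop uses up a subsidized agent or a payer, so the loop is finite. The agent needed in Case 6b exists because $Z>0$. It remains to show that neither spares nor payers run out. Item numbers refer to Lemma 4.

**Spares.** The number of disjoint PS among the present agents starts at $m-1$ or more. Departures of spares do not reduce it, and every other departure reduces it by at most one. There are at most $4\delta n+B\le\lambda n$ such other departures. So each category $g$ always has at least $r_g(m-1-\lambda n)$ present agents.

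At most $B+4\lambda n$ late agents become present. Hence the number of spares who leave category $g$ is at most
$$r_g(1+\lambda n)+B+4\lambda n\ \le\ R+4R^2\lambda m\ =\ R+\frac{\eta m}{25}\ <\ \frac{\eta m}8.$$
Since $\tau\ge u$, every spare outside $H$ refuses when approached. By item 4, the spares cannot run out.

If $a=0$, then $x=u=0$ and all surcharges are zero, so the first round stops in Case 6a. Assume from now on that $a>0$. By Lemma 3, exactly $B$ agents are subsidized, and $B/2\ge25\delta n-1$. So at the end of Step 5,
$$Z\ \ge\ (23\delta n-1)a-sx. \tag{3}$$

**Payers in the heavy case.** Here $x=3a$ and $\tau=u\le a/(2Rs)$. We show that Case 6d never occurs.

Only members of $H$ accept $\tau$. So the first rebalancing lowers $Z$ by at most $mu/2=O(\sqrt m)\,a$. Since also $sx=O(\sqrt m)\,a$, inequality (3) shows that $Z$ is still positive afterwards.

After Case 6b, or after a refusal in Case 6c, we have $Z>a/2$. Moreover, at most one agent has left a set that fitted the recipe. The next rebalancing therefore needs fewer than $R$ refusals. By item 5, each is preceded by fewer than $s$ acceptances. This rebalancing lowers $Z$ by at most $Rsu\le a/2$, so $Z$ remains positive.

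Thus payers are used only in Case 6c. By item 3, some payer has margin at least $x>2a$. He accepted $a$, and he accepts any offer made in Case 6c. So the auction closes before the payers run out.

**Payers in the light case.** Here $u=3a$ and $\tau=x<18Rsa$. We have $sx\le18R\gamma^2ma\le\delta na$. So by (3), $Z\ge0$ at the end of Step 5.

Consider the potential
$$\Phi:=\left\lceil\frac{\max(-Z,0)}a\right\rceil,$$
which starts at $0$. It increases only when a spare or a payer accepts $x$, and then by at most $18Rs$. By item 3, there are at most $2s/\delta$ such acceptances. Each refusal in Case 6d lowers $\Phi$ by one. Hence the number of times Case 6d occurs is at most
$$\frac{2s}\delta(1+18Rs)\ \le\ \frac{38R\gamma^2m}\delta\ <\ \frac{\delta m}{16}.$$

By item 2, some payer with margin at least $u>2a$ is never used in Case 6d. He accepted $a$, and he accepts any offer made in Case 6c. Again the auction closes before the payers run out. ∎

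**Theorem 2.** *For every recipe and every $\varepsilon\in(0,1)$, the ascending-surcharges auction is admissible. There are $c>0$ and $k_0$, depending only on $R$ and $\varepsilon$, such that on every profile with optimal trade size $k\ge k_0$,*
$$\Pr[\mathrm{GFT}<(1-\varepsilon)\cdot\mathrm{OPT}]\le\exp(-c\sqrt k).$$

*Proof.* **Budget balance.** Trade occurs only in Case 6a. There the traders fit the recipe, their base prices sum to zero, and so do their surcharges. Non-traders pay nothing.

**Individual rationality and obvious truthfulness.** Fix the coins, drawing a label for every agent in advance. Each agent faces nondecreasing prices, and no present agent has a price above his value. So the auction is IR, and (F3) applies.

**Gain-from-trade.** The conclusions of Lemmas 3 and 4 hold with probability $1-e^{-\Omega(\sqrt k)}$. Assume they do. By Lemma 5, the auction is not cancelled.

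No surcharge offered exceeds $x$. Also $x\le W/s$, because the $s$ remaining scouts have margins of at least $x$.

A scout, payer or spare therefore has utility at least $z_i-\min(z_i,W/s)$. Indeed, if he leaves, then $z_i\le x$ and this bound is zero. If he stays, his surcharge is at most $\min(z_i,x)$.

Every other agent has utility at least $\max(z_i,0)$, since he is never offered a positive surcharge. By (F1) and item 6 of Lemma 4,
$$\mathrm{GFT}\ \ge\ W-\varepsilon W\ \ge\ (1-\varepsilon)\,\mathrm{OPT}.\qquad∎$$

Apply Theorem 1 with $1-\varepsilon$ in place of $\varepsilon$. For a fixed recipe and a fixed $\varepsilon$, the two theorems then show that the best worst-case failure probability of an admissible auction, over inputs with at least $k$ optimal deals, is $\exp(-\Theta(\sqrt k))$.

## 5 Related Work

Our model and base-price clock come from Gonen and Segal-Halevi (2020). Gilor, Gonen and Segal-Halevi (2021; 2023) develop that work and extend it to certain markets with several recipes. These auctions ration by lottery. We know of no earlier work that determines the achievable failure probability, even for two-sided markets.

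Segal-Halevi, Hassidim and Aumann (2016) point out that their guarantee holds only in expectation, and ask whether a deterministic SBB auction can be approximately optimal. Corollary 1 gives a negative answer for obviously truthful direct-trade auctions. It makes no claim about auctions that are merely truthful. Exact balance matters here: deterministic trade reduction (McAfee 1992) has a clock implementation and never loses more than a $1/k$ fraction of the GFT.

Colini-Baldeschi et al. (2017) prove a high-probability guarantee for a fixed-price double auction with values drawn from known distributions. In our setting the values are adversarial. Estimating prices from a random sample is a standard prior-free technique (Goldberg et al. 2006; Segal-Halevi, Hassidim and Aumann 2018), and the scouts are an instance of it.

Li (2017) and Milgrom and Segal (2020) connect obvious truthfulness with clock auctions, and Lemma 1 is an elementary form of that connection. Ron (2023), Ron and Schoepflin (2025), and the preprint *Tight Approximation Bounds for Clock Auctions* (2026) prove welfare lower bounds for obviously strategy-proof mechanisms in one-sided markets. The last of these also reduces such mechanisms to clocks and perturbs its hard prior, as we do. Our use of an equal-revenue distribution and an averaging argument follows lower bounds for prior-free revenue (Goldberg et al. 2006).

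## 6 Future Work

**Constants.** Our bounds match in their dependence on $k$, but not on $R$ or $\varepsilon$. We also do not know whether one admissible auction can combine the expected ratio $1-O(1/k)$ with superpolynomially small risk.

**Payments to non-traders.** The lower bound relies on non-traders having zero utility. Allowing them to receive money might lower the achievable risk.

**Several recipes.** Step 6 repairs one departure with fewer than $R$ further departures. Extending it to markets with several recipes requires a comparable local repair.

## References

Ashlagi, I., and Gonczarowski, Y. A. 2018. Stable matching mechanisms are not obviously strategy-proof. *Journal of Economic Theory* 177.

Colini-Baldeschi, R.; Goldberg, P.; de Keijzer, B.; Leonardi, S.; and Turchetta, S. 2017. Fixed price approximability of the optimal gain from trade. arXiv:1710.08394.

Gilor, D.; Gonen, R.; and Segal-Halevi, E. 2021. Strongly budget balanced auctions for multi-sided markets. *Artificial Intelligence* 300.

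Gilor, D.; Gonen, R.; and Segal-Halevi, E. 2023. Ascending-price mechanism for general multi-sided markets. *Artificial Intelligence* 325.

Goldberg, A. V.; Hartline, J. D.; Karlin, A. R.; Saks, M.; and Wright, A. 2006. Competitive auctions. *Games and Economic Behavior* 55.

Gonen, R., and Segal-Halevi, E. 2020. Strongly budget balanced auctions for multi-sided markets. *AAAI*. arXiv:1911.08094.

Li, S. 2017. Obviously strategy-proof mechanisms. *American Economic Review* 107.

McAfee, R. P. 1992. A dominant strategy double auction. *Journal of Economic Theory* 56.

Milgrom, P., and Segal, I. 2020. Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128.

Myerson, R. B., and Satterthwaite, M. A. 1983. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29.

Ron, S. 2023. Impossibilities for obviously strategy-proof mechanisms. arXiv:2311.02589.

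Ron, S., and Schoepflin, D. 2025. On the power of randomization for obviously strategy-proof mechanisms. arXiv:2502.11148.

Segal-Halevi, E.; Hassidim, A.; and Aumann, Y. 2016. SBBA: A strongly-budget-balanced double-auction mechanism. *SAGT*. arXiv:1607.05139.

Segal-Halevi, E.; Hassidim, A.; and Aumann, Y. 2018. MUDA: A truthful multi-unit double-auction mechanism. *AAAI*. arXiv:1712.06848.

*Tight Approximation Bounds for Clock Auctions.* 2026. arXiv:2612.15114.
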